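# Optimal Rates for Reversible Derivative-Free Ensemble Samplers in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble with fewer particles than unknowns must leave its own span to represent a posterior distribution. For linear Gaussian inverse problems, we determine how fast this can be done with forward evaluations alone. The answer is an explicit quantity $\tau_k$, built from one tail of the Hessian spectrum and one tail of the posterior covariance spectrum, with $k$ proportional to the ensemble size. An ensemble Kalman update augmented with random directions preserves the full posterior and has relaxation time $O(\tau_k)$. Conversely, consider any derivative-free sampler that uses a comparable number of evaluations per step and preserves the law of independent posterior samples for every linear problem. If it is reversible, or rotation equivariant without auxiliary variables, its worst-case autocorrelation time is $\Omega(\tau_k)$ arbitrarily near every prescribed spectrum. The two bounds match up to universal factors in the rate and in the ensemble size. Without either symmetry we prove the bound $\Omega(\sqrt{\tau_k})$. The lower bounds follow from a structure theorem: after a random rotation, every such sampler acts on almost every problem as a move inside a uniformly random subspace containing the ensemble.

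## 1 Introduction

A linear inverse problem with Gaussian noise and a Gaussian prior leads, after whitening and the usual augmentation, to the posterior
$$
\rho_{\rm post}(\theta)\propto \exp\Bigl(-\tfrac12\|x-F\theta\|^2\Bigr),\qquad \theta\in\mathbb R^{N}. \tag{1}
$$
Ensemble Kalman methods [2] approach (1) with $J$ interacting particles and access $F$ only through forward evaluations. The regime of practical interest is $J\ll N$, where the basic iteration cannot leave the affine span of its initial particles.

Che, Huang, Mao and Wang [1] combined covariance inflation with a projected dropout correction to overcome this restriction. Inside the initial subspace, their mean converges at a rate independent of conditioning. Outside it, their rate depends on $F$, and the ensemble covariance carries no information. This raises two questions. Can a small ensemble represent the whole posterior and still remove part of the ill-conditioning? If so, how much can any method remove?

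Let $0<\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of the Hessian $H=F^TF$. For an integer $k\ge1$, define
$$
\mu_k=\frac1k\sum_{i\le N-k}\lambda_i,\qquad 
\sigma_k=\frac1k\sum_{i>k}\frac1{\lambda_i},\qquad 
\tau_k=1+\mu_k\min\Bigl\{\frac1{\lambda_1},\,\sigma_k\Bigr\}, \tag{2}
$$
where empty sums are zero. Thus $\mu_k$ omits the $k$ stiffest directions and $\sigma_k$ omits the $k$ most uncertain ones. We show that $\tau_k$, with $k$ of order $J$, is the optimal relaxation time of exact reversible samplers that use $O(J)$ forward evaluations per step.

### 1.1 Contributions

1. **A sampler.** We give an ensemble Kalman sampler whose stationary particles are independent draws from (1). For even $J\ge16$, its relaxation time is at most $270\,\tau_{\lfloor J/16\rfloor}$ on every linear problem (Theorem 1). It needs no information about the spectrum.

2. **A structure theorem.** We show that exactness on all linear problems forces a derivative-free sampler, after a random rotation, to preserve the conditional law of the ensemble given a uniformly random subspace that contains it. This holds for almost every problem. One explicit Gibbs sampler is then within a factor two of every rotation-equivariant competitor without auxiliary variables, for every observable (Theorem 2).

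3. **A matching lower bound.** Suppose an exact sampler has $J$ particles and makes $Q$ further evaluations per step. If it is reversible, or equivariant as above, its worst-case autocorrelation time is at least $c\,\tau_{3(J+Q)+30}$ near every spectrum (Theorem 3). Evaluations may be adaptive and noiseless, and computation is unrestricted.

The lower bound is a worst case over eigenvectors and data. It concerns exact samplers, so it does not apply to optimization methods such as that of [1]. For general nonreversible samplers, including those with momentum, we obtain only the square root of the bound, and we do not claim that this is sharp.

### 1.2 Literature Review

#### 1.2.1 Exploration with small ensembles

Dropout [3], projected dropout [1] and noise injection [4] let ensemble Kalman inversion reach the minimizer with $J\ll N$. These methods do not sample the posterior. Affine invariant samplers [5, 7, 8] do, but require $J>N$. Smaller ensembles have been used by combining ensemble directions with other proposals or with regularization [9, 10, 11].

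Our sampler combines the augmented gain of [1], conditional sampling along ensemble directions [24], and the split ensemble of [6]. The contribution is its rate and the optimality of that rate.

Both factors in (2) have precedents. Tail sums like $\mu_k$ govern sketch-and-project solvers [13], and sharp rates for single-particle Gaussian hit-and-run appear in [12]. Tail sums like $\sigma_k$ govern random sections of ellipsoids [14]. A spectral gap requires more than such typical-case estimates, because the chain must also escape from nearly collapsed ensembles. We handle these with a Hardy inequality derived from the Stein–Haff identity [20]. Our use of divergences of vector fields to bound a gap is related to the treatment of hit-and-run by Kook and Vempala [19].

#### 1.2.2 Lower bounds for sampling

Lower bounds are known for particular Metropolized algorithms [15] and for classes of subsampling chains [18]. Query lower bounds for unrestricted Gaussian samplers [16, 17] cannot exceed order $N$, since that many queries reveal the matrix. In our setting the state consists of posterior samples and cannot accumulate the matrix, so the cost can be much larger.

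We use Gaussian conditioning under adaptive queries, as in [22]. The structure theorem is modeled on the completeness argument of Lehmann and Scheffé [21]. We are not aware of earlier matching bounds over all spectra for this class of samplers.

### 1.3 Organization

Section 2 defines the class of samplers, and Section 3 describes the Kalman sampler. Section 4 contains the three theorems and their proofs. Section 5 evaluates the rate in examples, and Section 6 concludes.

## 2 Linear Inverse Problem and Exact Ensemble Samplers

Fix $N_x\ge N$. A *problem* is a pair $(F,x)$ with $F\in\mathbb R^{N_x\times N}$ of rank $N$ and $x\in\mathbb R^{N_x}$. Its posterior is $\mathcal N(m^*,H^{-1})$, where $m^*=H^{-1}F^Tx$. Let $\Pi=\Pi_{F,x}$ be the law of a matrix $\Theta\in\mathbb R^{N\times J}$ whose columns are independent posterior samples.

**Definition.** A *$(J,Q)$-sampler* is a measurable randomized rule that performs one step as follows. It receives $x$, $\Theta$, $F\Theta$ and possibly an auxiliary variable $a$. It evaluates $F$ at up to $Q$ further points, chosen adaptively, and returns a new state $(\Theta',a')$. Write $\mathsf P=\mathsf P_{F,x}$ for its transition operator. The sampler is

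- *exact* if $\Pi_{F,x}\otimes\alpha$ is invariant for every problem, where the law $\alpha$ of $a$ does not depend on the problem;
- *reversible* if, in addition, each $\mathsf P_{F,x}$ is self-adjoint;
- *isotropic* if it has no auxiliary variable and its transition law commutes with the change of variables $(F,\Theta)\mapsto(FO^T,O\Theta)$ for every orthogonal $O$.

Exact samplers include random-walk Metropolis, the stretch and walk moves, differential evolution, and Metropolized Kalman proposals with dropout or localization. Biased discretizations are excluded, as are adaptive schemes that store information about $F$ outside the ensemble.

For an observable $f$ with mean zero and variance one at stationarity, put
$$
T_z(f;\mathsf P)=\sum_{t\ge0}z^t\langle f,\mathsf P^tf\rangle,\qquad T(\mathsf P)=\sup_{f}\ \sup_{0\le z<1}T_z(f;\mathsf P).
$$
We call $T(\mathsf P)\ge1$ the *autocorrelation time*. For a reversible sampler it is the relaxation time $\max\{1,1/\operatorname{gap}(\mathsf P)\}$.

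Throughout, $c$ and $C$ denote positive universal constants. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. The symbol $\|\cdot\|$ denotes the Euclidean, spectral or $L^2$ norm, and $\|\cdot\|_F$ is the Frobenius norm.

## 3 Ensemble Kalman Sampling with Random Exploration

Let $J=2h$ and divide the particles into two fixed halves. One half supplies anomalies while the other is updated.

**Algorithm 1 (one step).**

1. Choose one half uniformly at random and call it $A$. Call the other half $B$.
2. Form the matrix $\widehat Z$ of centered particles of $A$, and draw a standard Gaussian $\Omega\in\mathbb R^{N\times h}$.
3. Set $Z^{\rm aug}=[\widehat Z,\Omega]$ and $Y^{\rm aug}=FZ^{\rm aug}$.
4. For each $j\in B$, draw $\nu^j\sim\mathcal N(0,I_{N_x})$ independently and set
$$
\theta^j\leftarrow\theta^j+Z^{\rm aug}(Y^{\rm aug})^\dagger\,(x+\nu^j-F\theta^j).
$$

Given $F\Theta$, a step needs only the $h$ parallel evaluations $F\Omega$. The gain is the infinite-inflation limit of the augmented gain in [1], with Gaussian directions in place of masked anomalies. It acts on individual particles, so the ensemble subspace moves.

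The update is isotropic because the law of $\Omega$ is rotation invariant. To analyze it, we may therefore assume $H=\Lambda=\operatorname{diag}(\lambda_i)$. Then $F=U\Lambda^{1/2}$ with $U^TU=I$. In the coordinates $X=\Lambda^{1/2}(\Theta-m^*\mathbf 1^T)$, the law $\Pi$ is standard Gaussian and step 4 becomes
$$
X^j\leftarrow (I-P)X^j+PU^T\nu^j,\qquad j\in B. \tag{3}
$$
Here $P$ is the orthogonal projection onto $\operatorname{Range}[Z,\Lambda^{1/2}\Omega]$. The matrix $Z\in\mathbb R^{N\times(h-1)}$ is $X_A$ multiplied by an orthonormal basis of $\mathbf 1^\perp$, so it is standard Gaussian under $\Pi$.

For fixed $\Omega$, the update (3) resamples $PX_B$ from its conditional law. Its transition operator $\mathsf C_B$ is thus an orthogonal projection in $L^2(\Pi)$. Hence Algorithm 1 is exact and reversible, $\mathsf P$ is positive semidefinite, and its Dirichlet form is
$$
\mathcal E(f)=\langle f,(I-\mathsf P)f\rangle=\tfrac12\bigl(\mathcal E_A(f)+\mathcal E_B(f)\bigr),\qquad \mathcal E_B(f)=\mathbb E_\Omega\|f-\mathsf C_Bf\|^2 .
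$$

## 4 Theoretical Analysis

For $k<N$, we use the truncated weights
$$
d_i=\min\{1,\lambda_i/\mu_k\},\qquad c_i=\min\{1,\lambda_i^{-1}/\sigma_k\}.
$$
They satisfy
$$
k\le\sum_i d_i\le2k,\qquad k\le \sum_i c_i\le 2k. \tag{4}
$$
Indeed, the first $N-k$ of the $d_i$ sum to at most $k$, and so do the last $k$. If $\lambda_{N-k}\le\mu_k$, the first sum equals $k$. Otherwise the second does. The argument for $c_i$ is symmetric.

### 4.1 Convergence of the Kalman sampler

**Theorem 1 (Upper bound).** *Let $J\ge16$ be even and $k=\lfloor J/16\rfloor$. On every problem, Algorithm 1 satisfies*
$$
T(\mathsf P)\le270\,\tau_k .
$$
*Consequently, the ensemble $\Theta_n$ after $n$ steps satisfies*
$$
\chi^2(\operatorname{Law}\Theta_n\,\|\,\Pi)\le\Bigl(1-\frac1{270\,\tau_k}\Bigr)^{2n}\chi^2(\operatorname{Law}\Theta_0\,\|\,\Pi).
$$

The following inequality controls nearly collapsed ensembles.

**Lemma 1.** *Let $Z\in\mathbb R^{p\times r}$ be standard Gaussian, with $s:=r-p-1\ge2p$. Every polynomial map $w:\mathbb R^{p\times r}\to\mathbb R^p$ satisfies*
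$$
\mathbb E\|Z^\dagger w(Z)\|^2\le\frac5s\bigl(\mathbb E\|w\|^2+\mathbb E\|\nabla w\|_F^2\bigr).
$$

*Proof.* Put $W=(ZZ^T)^{-1}$ and $\Upsilon=WZ=(Z^\dagger)^T$. Then $\Upsilon Z^T=I$ and $\Upsilon\Upsilon^T=W$. Differentiating with respect to $Z_{bj}$ gives
$$
\partial_{bj}\Upsilon_{aj}=W_{ab}-W_{ab}(Z^TWZ)_{jj}-\Upsilon_{aj}\Upsilon_{bj},
$$
so $\sum_j\partial_{bj}\Upsilon_{aj}=sW_{ab}$. Gaussian integration by parts yields, for every polynomial $\varphi$,
$$
s\,\mathbb E[W_{ab}\varphi]=\delta_{ab}\,\mathbb E\varphi-\sum_j\mathbb E[\Upsilon_{aj}\,\partial_{bj}\varphi]. \tag{5}
$$
To justify this, note that $Z$ has full rank along almost every coordinate line. All terms are integrable because $1/W_{aa}$ is chi-square with $s+2\ge4$ degrees of freedom.

Write $n^2=\mathbb E\|w\|^2+\mathbb E\|\nabla w\|_F^2$, $I_1=\mathbb E[\|w\|^2\operatorname{tr}W]$ and $I_2=\mathbb E[w^TWw]$. Take $\varphi=\|w\|^2$ in (5) and sum over $a=b$:
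$$
sI_1\le p\,\mathbb E\|w\|^2+\frac s2I_1+\frac2s\mathbb E\|\nabla w\|_F^2 .
$$
Hence $I_1\le n^2$. Next take $\varphi=w_aw_b$ and sum over $a,b$. By Cauchy–Schwarz,
$$
sI_2\le n^2+n\sqrt{I_1}+n\sqrt{pI_2}\le2n^2+\frac s2I_2+\frac p{2s}n^2 .
$$
Thus $\mathbb E\|Z^\dagger w\|^2=I_2\le5n^2/s$. ∎

*Proof of Theorem 1.* If $k\ge N$, then $P=I$ and the gap is $1/2$. Assume $k<N$ and write $\mu=\mu_k$, $\sigma=\sigma_k$. Since $\mathsf P$ is positive semidefinite and polynomials are dense, it suffices to prove $\|f\|^2\le270\,\tau_k\,\mathcal E(f)$ for mean-zero polynomials $f(X)$.

Decompose $f=\sum_{i=1}^Nf_i$, where $f_i$ collects the Hermite terms that involve row $i$ of $X$ and no later row. Let $\partial_{ij}^*=X_{ij}-\partial_{ij}$ be the adjoint of $\partial_{ij}$. For a matrix field $v=(v_{ij})_{i\le N,\,j\in B}$, put $\delta v=\sum\partial_{ij}^*v_{ij}$.

Suppose that $v$ is polynomial in $X_B$ and that its columns lie in $\operatorname{Range}P$. Integration by parts in the resampled directions gives $\mathsf C_B\,\delta v=0$. Therefore
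$$
\mathbb E_\Omega\langle f,\delta v\rangle\le\mathcal E_B(f)^{1/2}\bigl(\mathbb E_\Omega\|\delta v\|^2\bigr)^{1/2}. \tag{6}
$$
We apply (6) first to the random directions and then to the anomalies.

*Step 1: the random directions.* We claim that
$$
\sum_id_i\|f_i\|^2\le8\,\mathcal E(f). \tag{7}
$$
Let $D=\operatorname{diag}(d_i)$. Use the subscript $1$ for the rows with $\lambda_i>\mu$ and the subscript $0$ for the other rows. By (4), there are $t\le2k$ rows of the first kind, so $h-t-1\ge5k$. With $\Gamma=I-\Omega_1^\dagger\Omega_1$, define
$$
L=\Lambda^{1/2}\Omega\left[\frac{\Gamma\Omega_0^T\Lambda_0^{1/2}}{(h-t)\mu},\ \ \Omega_1^\dagger\Lambda_1^{-1/2}\right]
=\begin{bmatrix}\dfrac{D_0^{1/2}\Omega_0\Gamma\Omega_0^TD_0^{1/2}}{h-t}&\Lambda_0^{1/2}\Omega_0\Omega_1^\dagger\Lambda_1^{-1/2}\\[2mm]0&I\end{bmatrix}.
$$
Then $\operatorname{Range}L\subseteq\operatorname{Range}P$ and $\mathbb EL=D$.

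The upper left block is a scaled Wishart matrix. Its entries are uncorrelated apart from symmetry and have variances $(1+\delta_{il})d_id_l/(h-t)$. Since $\mathbb E(\Omega_1\Omega_1^T)^{-1}=I/(h-t-1)$, the upper right entries are uncorrelated and have variances at most $d_id_l/(h-t-1)$. Given $\Omega_1$, the upper right block is centered and independent of the upper left block. Hence, for any vectors $y_{il}$ in a Hilbert space,
$$
\mathbb E\Bigl\|\sum_{i,l}(L-D)_{il}\,y_{il}\Bigr\|^2\le\frac1{2k}\sum_{i,l}d_id_l\|y_{il}\|^2. \tag{8}
$$

Define $\mathsf e_{il}=\sum_{j\in B}\partial_{ij}^*\partial_{lj}$, $\mathsf n_i=\mathsf e_{ii}$ and $\mathsf N_B=\sum_id_i\mathsf n_i$. The operator $\mathsf n_i$ multiplies a Hermite polynomial by its degree in row $i$ of $X_B$. For a polynomial $g$, the commutation relations between $\partial$ and $\partial^*$ give
$$
\|\mathsf e_{il}g\|^2=\sum_{j\in B}\|\partial_{lj}g\|^2+\sum_{j,j'\in B}\langle\partial_{ij'}\partial_{lj}g,\partial_{ij}\partial_{lj'}g\rangle\le\langle g,(\mathsf n_l+\mathsf n_i\mathsf n_l)g\rangle .
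$$
Take $v=L\nabla_Bg$, so that $\delta v=\sum L_{il}\mathsf e_{il}g$ and $\mathbb E_\Omega\delta v=\mathsf N_Bg$. By (8) and (4),
$$
\mathbb E_\Omega\|\delta v\|^2\le\|\mathsf N_Bg\|^2+\frac1{2k}\langle g,(2k\mathsf N_B+\mathsf N_B^2)g\rangle\le2\langle g,\mathsf N_B(I+\mathsf N_B)g\rangle .
$$
With $g=(I+\mathsf N_B)^{-1}f$, inequality (6) now gives
$$
\langle f,\mathsf N_B(I+\mathsf N_B)^{-1}f\rangle\le2\,\mathcal E_B(f).
$$
The same holds with $A$ in place of $B$. On a Hermite polynomial involving row $i$, one of $\mathsf N_A,\mathsf N_B$ has eigenvalue at least $d_i$. Since $d_i/(1+d_i)\ge d_i/2$, adding the two inequalities proves (7). In particular,
$$
\|f\|^2\le8(1+\mu/\lambda_1)\,\mathcal E(f). \tag{9}
$$

*Step 2: the anomalies.* Let $S$ consist of the first $p=\min\{2k,N\}$ rows, and put
$$
g=\sum_{i\le p}f_i,\qquad R=\frac1k\sum_{i>k}\frac1{d_i}.
$$
The $d_i$ are nondecreasing, so $1/d_i\le R$ for $i>2k$. By (7),
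$$
\|f-g\|^2\le8R\,\mathcal E(f). \tag{10}
$$

Let $\mathsf L_A$ and $\mathsf L_B$ multiply a Hermite polynomial by its total degree in $X_A$ and $X_B$, respectively. Set $u=(\mathsf L_A+\mathsf L_B)^{-1}g$, a polynomial in the rows $S$. Let $\nabla_{S,B}u\in\mathbb R^{p\times h}$ be its gradient in the columns $B$, and define
$$
\Psi=Z_S^\dagger\,\nabla_{S,B}u,\qquad v=Z\Psi .
$$
Apply Lemma 1 to each column of $\nabla_{S,B}u$, conditionally on the Gaussian coordinates orthogonal to $Z_S$. Here $s=h-p-2\ge4k$, so
$$
\mathbb E\|\Psi\|_F^2\le\frac2k\langle u,(\mathsf L_B+\mathsf L_A\mathsf L_B)u\rangle\le\frac2k\|g\|^2. \tag{11}
$$

The columns of $v$ lie in $\operatorname{Range}P$, and its rows in $S$ equal $\nabla_{S,B}u$. Since $\Psi$ depends only on the rows $S$,
$$
\delta v=\mathsf L_Bu+\sum_{i>p}g_i,\qquad g_i=Z_i\Psi X_{i,B}^T,
$$
where $Z_i$ and $X_{i,B}$ are the $i$th rows of $Z$ and $X_B$.

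Each $g_i$ depends only on rows up to $i$ and has mean zero given the earlier rows. Thus the terms of $\delta v$ are orthogonal, and $\langle f,g_i\rangle=\langle f_i,g_i\rangle$. Also $\|g_i\|^2=\mathbb E\|\Psi\|_F^2$ and $N-p\le kR$, so (11) gives $\|\delta v\|^2\le(1+2R)\|g\|^2$. Using (6), (7), (11) and $\mathcal E_B\le2\mathcal E$, we obtain
$$
\langle f,\mathsf L_Bu\rangle=\langle f,\delta v\rangle-\sum_{i>p}\langle f_i,g_i\rangle\le\bigl(\sqrt{2+4R}+4\sqrt R\bigr)\,\mathcal E(f)^{1/2}\|g\| .
$$
Add the same inequality for $A$. The left sides sum to $\langle f,g\rangle=\|g\|^2$, so
$$
\|g\|^2\le(16+160R)\,\mathcal E(f). \tag{12}
$$

*Step 3: conclusion.* Cauchy–Schwarz over $k<i\le N-k$ gives $(N-2k)/k\le\sqrt{\mu\sigma}$. Hence
$$
R\le\frac{N-k}k+\mu\sigma\le\frac32(1+\mu\sigma).
$$
By (10) and (12), $\|f\|^2\le268(1+\mu\sigma)\,\mathcal E(f)$. Together with (9), this proves the theorem. ∎

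### 4.2 Structure of exact samplers

Fix an exact $(J,Q)$-sampler, put $q=J+Q$, and assume $J+q\le N$. The old particles, the evaluation points and the new particles of one step span at most $J+q$ dimensions. Adding coordinate vectors in order if necessary, we obtain a subspace $\mathcal V$ of dimension exactly $J+q$.

A *rotated step* on $(F,x)$ is defined as follows. Draw a Haar orthogonal matrix $O$, run one stationary step on $(FO,x)$, and multiply the resulting triple $(\Theta,\mathcal V,\Theta')$ by $O$.

We compare this with a reference experiment. Draw $\Theta\sim\Pi$ and an independent standard Gaussian $\Omega\in\mathbb R^{N\times q}$, and put $\mathcal V=\operatorname{Range}[\Theta,\Omega]$. Let $\Pi^{\rm sub}$ be the law of $(\Theta,\mathcal V)$. The associated Gibbs sampler has transition operator
$$
\mathsf Gf=\mathbb E\bigl[\,\mathbb E[f(\Theta)\mid\mathcal V]\bigm|\Theta\bigr].
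$$

**Theorem 2 (Structure of exact samplers).** *For every $x$ and Lebesgue-almost every $F$, the following statements hold.*

*(i) **Subspace invariance.** In a rotated step, both $(\Theta,\mathcal V)$ and $(\Theta',\mathcal V)$ have law $\Pi^{\rm sub}$.*

*(ii) **One-step comparison.** In a rotated step, every $f\in L^2(\Pi)$ satisfies*
$$
\mathbb E|f(\Theta')-f(\Theta)|^2\le4\langle f,(I-\mathsf G)f\rangle .
$$

*(iii) **Comparison of autocorrelations.** If the sampler is isotropic, whether reversible or not, then $T_z(f;\mathsf P)\ge\frac12T_z(f;\mathsf G)$ for every $f$ and every $0\le z<1$.*

The main point is the assertion about $\Theta'$ in (i). The sampler chooses $\Theta'$ after inspecting $F$ inside $\mathcal V$, yet $\mathcal V$ must still look uniformly random from $\Theta'$. This follows from a completeness property.

**Lemma 2.** *Let $Y\in\mathbb R^{m\times q}$, $W\in\mathbb R^{n\times q}$ and $G_0\in\mathbb R^{m\times n}$ be independent. Suppose that the law of $Y$ is invariant under right multiplication by orthogonal matrices, $W$ is a uniform orthonormal frame, and $G_0$ is standard Gaussian. If*
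$$
G=YW^T+G_0(I-WW^T)
$$
*is standard Gaussian, then $G$ and $W$ are independent.*

*Proof.* Since $\|Y\|_F=\|GW\|_F\le\|G\|_F$, the function
$$
\psi(A)=e^{-\|A\|_F^2/2}\,\mathbb Ee^{\langle A,Y\rangle}
$$
has an everywhere convergent Taylor series. Computing the moment generating function of $G$ gives $\mathbb E\psi(BW)=1$ for all $B\in\mathbb R^{m\times n}$.

Let $\psi_d(A)=\langle\xi,A^{\otimes d}\rangle$ be the Taylor term of degree $d\ge1$, with $\xi$ a symmetric tensor. Taking $B=[A,0]$ gives $\mathbb E\psi_d(AW_1)=0$, where $W_1$ is the top $q\times q$ block of $W$.

This block is almost surely invertible. Write $W_1=SO$ with $S\succ0$ and $O$ orthogonal. The invariance of $Y$ gives $\psi_d(ASO)=\psi_d(AS)$. With $\mathcal S$ denoting the positive definite map $A\mapsto AS$, it follows that
$$
\mathbb E[\mathcal S^{\otimes d}]\,\xi=0 .
$$
The operator $\mathbb E[\mathcal S^{\otimes d}]$ is positive definite, so $\xi=0$. Thus $\psi\equiv1$ and $Y$ is standard Gaussian. Then $G$ is standard Gaussian conditionally on $W$. ∎

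*Proof of Theorem 2.* For (i), fix $x$ and let $\gamma$ be the standard Gaussian law of $F$. Consider the $\sigma$-finite measure
$$
\mathbb M(dF,d\Theta)=\exp\bigl(-\tfrac12\|x\mathbf 1^T-F\Theta\|_F^2\bigr)\,\gamma(dF)\,d\Theta=\beta(dF)\,\Pi_{F,x}(d\Theta).
$$
The marginal $\beta$ is equivalent to Lebesgue measure and invariant under $F\mapsto FO$.

Starting from $\mathbb M\otimes\alpha$, run one unrotated step. Let $\Xi$ be either $\Theta$ or $\Theta'$. By exactness, $(F,\Xi)$ has distribution $\mathbb M$. Each event $\{\|\Xi\|\le r\}$ has finite mass, so conditioning on any variables that include $\Xi$ is well defined. We use two facts.

(a) Given $(\Xi,F\Xi)$, the restriction of $F$ to $\operatorname{Range}(\Xi)^\perp$ is standard Gaussian. Indeed, the weight in $\mathbb M$ depends on $F$ only through $F\Xi$.

(b) Given $\Theta$, $a$, the random seed, $\mathcal V$ and $F|_{\mathcal V}$, the restriction of $F$ to $\mathcal V^\perp$ is standard Gaussian. To see this, start from (a) for $\Theta$. Reveal $F$ successively at the evaluation points, the new particles and the added coordinate vectors. Each direction is determined by what was revealed before it, so $F$ remains standard Gaussian on the orthogonal complement at every stage.

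Independently choose uniform orthonormal bases $U$ of $\operatorname{Range}(\Xi)^\perp$ and $V$ of $\mathcal V\cap\operatorname{Range}(\Xi)^\perp$. Put
$$
G=FU,\qquad Y=FV,\qquad W=U^TV,
$$
and condition on $(\Xi,F\Xi)$. The uniform choice of $U$ makes $W$ a uniform frame independent of $Y$. The uniform choice of $V$ makes the law of $Y$ right invariant. We have $GW=Y$ and $G(I-WW^T)=FP_{\mathcal V^\perp}U$, so by (b), $G$ has the form in Lemma 2. By (a), it is standard Gaussian. Therefore $G$ and $W$ are conditionally independent.

The distribution of $(\Xi,F\Xi,G,W)$ is now completely determined, and it is the same as in the reference experiment. This tuple determines $(F,\Xi,\mathcal V)$ up to a simultaneous rotation $(FO^T,O\Xi,O\mathcal V)$. After an independent Haar rotation, the triple thus has the rotation-invariant distribution $\beta(dF)\,\Pi^{\rm sub}_{F,x}$.

Since $\beta$ is rotation invariant, the conditional law of the rotated triple given its first component is that of a rotated step. Uniqueness of disintegration proves (i).

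For (ii), let $\tilde f(\mathcal V)=\mathbb E[f(\Theta)\mid\mathcal V]$. By (i), both $f(\Theta)-\tilde f(\mathcal V)$ and $f(\Theta')-\tilde f(\mathcal V)$ have second moment $\langle f,(I-\mathsf G)f\rangle$. The triangle inequality gives the claim.

For (iii), isotropy makes $(\Theta,\Theta')$ an ordinary stationary step. Put
$$
\varphi=(I-z\mathsf P)^{-1}f,\qquad g=(I-z\mathsf G)^{-1}f,\qquad \Delta=\varphi(\Theta)-\varphi(\Theta').
$$
By (i), $\mathbb E[\tilde g(\mathcal V)\Delta]=0$. Hence
$$
\langle g,f\rangle=(1-z)\langle g,\varphi\rangle+z\,\mathbb E\bigl[(g(\Theta)-\tilde g(\mathcal V))\Delta\bigr].
$$
Cauchy–Schwarz gives
$$
\langle g,f\rangle^2\le\Bigl[(1-z)\|g\|^2+2z\langle g,(I-\mathsf G)g\rangle\Bigr]\Bigl[(1-z)\|\varphi\|^2+\frac z2\mathbb E\Delta^2\Bigr].
$$
The first bracket is at most $2\langle g,f\rangle=2T_z(f;\mathsf G)$. The second equals $\langle\varphi,f\rangle=T_z(f;\mathsf P)$. ∎

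**Remark 1 (Inflation as a Jacobian).** By the Blaschke–Petkantschin formula, the conditional density of $\Theta$ on $\mathcal V^J$ under $\Pi^{\rm sub}$ is proportional to
$$
\det(\Theta^T\Theta)^{(N-J-q)/2}\exp\bigl(-\tfrac12\|x\mathbf 1^T-F\Theta\|_F^2\bigr).
$$
It depends on $F$ only through $F|_{\mathcal V}$, so $\mathsf G$ is itself an exact $(J,J+Q)$-sampler. The determinant rewards ensemble spread and plays the role of covariance inflation.

### 4.3 The lower bound

**Theorem 3 (Lower bound).** *Fix an exact $(J,Q)$-sampler and let $k=3(J+Q)+30$. Let $0<\lambda_1\le\dots\le\lambda_N$ and $\varepsilon>0$ be arbitrary, and define $\tau_k$ by (2). There is a problem whose Hessian eigenvalues are within $\varepsilon$ of the $\lambda_i$ and for which the following statements hold.*

*(i) **Reversible or isotropic samplers.** If the sampler has either property, then $T(\mathsf P)\ge c\,\tau_k$.*

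*(ii) **General samplers.** In every case, $T(\mathsf P)\ge c\sqrt{\tau_k}$.*

The sampler may be designed with knowledge of the $\lambda_i$.

The proof uses two standard moment bounds. For a random matrix $A$, write $[\![A]\!]=(\mathbb E\|A\|^{14})^{1/14}$. If $G$ is standard Gaussian with $p$ columns, then [23, Propositions 10.1 and 10.3] give, for fixed $A$,
$$
[\![AG]\!]\le C\bigl(\|A\|_F+\sqrt p\,\|A\|\bigr). \tag{13}
$$
Moreover, if $0\preceq K\preceq I$ and $\operatorname{tr}K\ge\ell$ for an integer $\ell\ge2p+28$, then
$$
[\![(G^TKG)^{-1}]\!]\le C/\ell . \tag{14}
$$
When $K$ is a projection of rank $\ell$, (14) follows by integrating the tail bound
$$
\mathbb P\Bigl\{\|G_\ell^\dagger\|\ge\frac{e\sqrt\ell}{\ell-p+1}\,t\Bigr\}\le t^{-(\ell-p+1)}
$$
for an $\ell\times p$ standard Gaussian matrix $G_\ell$ [23, Proposition A.3], after adding a column if $p=1$. A general $K$ dominates a convex combination of such projections. The map $K\mapsto\|(G^TKG)^{-1}\|$ is convex and decreasing, which gives (14).

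*Proof of Theorem 3.* Since $T(\mathsf P)\ge1$, we may assume $\tau_k>2$. Write $\mu=\mu_k$, $\sigma=\sigma_k$ and $q=J+Q$. Then $J+q\le k<N$ and $\eta:=(\mu\sigma)^{-1/2}<1$. We construct an observable that is almost determined by $\mathcal V$. It measures the ensemble mean along a direction normal to the anomalies.

*Step 1: a normal direction that exploration barely changes.* Put $\tilde\lambda_i=\lambda_i\sqrt{\sigma/\mu}$ and $\tilde\Lambda=\operatorname{diag}(\tilde\lambda_i)$. Then $c_i=\min\{1,\eta/\tilde\lambda_i\}$ and $d_i=\min\{1,\eta\tilde\lambda_i\}$. Define
$$
w_i=\begin{cases}c_i,&\tilde\lambda_i\le1,\\ d_i/\tilde\lambda_i,&\tilde\lambda_i>1.\end{cases}
$$
With $s_i=\max\{c_i,d_i\}\le1$, checking the two cases gives
$$
c_i\le w_i\le s_i,\qquad d_i\le w_i\tilde\lambda_i\le s_i,\qquad w_i^2\tilde\lambda_i\le\eta s_i .
$$
Let $M=\operatorname{diag}(0,w_2,\dots,w_{N-1},0)$. By (4), both $M$ and $M\tilde\Lambda$ have norm at most $1$ and trace in $[k-2,4k]$. Also
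$$
\|M^2\tilde\Lambda\|\le\eta,\qquad\operatorname{tr}(M^2\tilde\Lambda)\le4k\eta .
$$

For a matrix $\Xi$ with $\Xi^TM\Xi$ invertible, set
$$
u(\Xi)=e_1-M\Xi(\Xi^TM\Xi)^{-1}\Xi^Te_1 .
$$
This vector depends only on $\operatorname{Range}\Xi$ and is orthogonal to it. It does not depend on the last row of $\Xi$. Its first coordinate is $1$ and its last coordinate is $0$.

Let $Z\in\mathbb R^{N\times(J-1)}$ and $\Omega\in\mathbb R^{N\times q}$ be independent standard Gaussian matrices, and put $\omega=\tilde\Lambda^{1/2}\Omega$. If $J=1$, terms containing $Z$ are omitted and $u(Z)=e_1$. We claim that
$$
\mathbb E\|u([Z,\omega])-u(Z)\|^2\le C/\tau_k. \tag{15}
$$
Block elimination gives
$$
u([Z,\omega])-u(Z)=-M\omega_\perp\Sigma^{-1}\omega^Tu(Z),
$$
where $\omega_\perp=\omega-Z(Z^TMZ)^{-1}Z^TM\omega$ and $\Sigma=\omega_\perp^TM\omega_\perp$.

Given $Z$, we have $\Sigma=\Omega^TK\Omega$, where $0\preceq K\preceq M\tilde\Lambda$ and $M\tilde\Lambda-K$ has rank at most $J-1$. Thus
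$$
\operatorname{tr}K\ge k-1-J\ge\max\{2q+28,\ k/2\}.
$$
Bounds (13) and (14) now yield
$$
\begin{gathered}
[\![\Sigma^{-1}]\!]+[\![(Z^TMZ)^{-1}]\!]\le C/k,\qquad [\![MZ]\!]+[\![Z^Te_1]\!]\le C\sqrt k,\\
[\![M\omega]\!]\le C\sqrt{k\eta},\qquad[\![\omega^TMZ]\!]\le Ck\sqrt\eta,\qquad[\![\omega^Te_1]\!]\le C(k\tilde\lambda_1)^{1/2}.
\end{gathered}
$$
For $\omega^TMZ$ we conditioned on $\omega$ and used $\|M\omega\|_F\le\sqrt q\,\|M\omega\|$.

Expanding $M\omega_\perp\Sigma^{-1}\omega^Tu(Z)$ gives four products, each with at most seven of these factors. Hölder's inequality bounds its $L^2$ norm by
$$
C\sqrt{k\eta}\cdot k^{-1}\cdot\sqrt k\,\bigl(\tilde\lambda_1^{1/2}+\eta^{1/2}\bigr).
$$
This proves (15), because
$$
\eta\tilde\lambda_1+\eta^2=\frac{\lambda_1}\mu+\frac1{\mu\sigma}\le\frac2{\tau_k-1}\le\frac4{\tau_k}.
$$

*Step 2: a slow observable for $\mathsf G$.* Let $F_\infty$ be $\operatorname{diag}(\lambda_i^{1/2})$ padded with zero rows, and let $x_n=ne_N/\sqrt J$. For each $n$, choose $F_n$ such that Theorem 2 holds for $(F_n,x_n)$. Such matrices are dense. By taking $F_n$ close enough to $F_\infty$, we can ensure that
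$$
H_n\to\operatorname{diag}(\lambda_i),\qquad b_n-ne_N\to0,\qquad\text{where } b_n=\sqrt J\,H_n^{1/2}m_n^* .
$$

Multiply $H_n^{1/2}\Theta$ on the right by a fixed orthogonal matrix with first column $\mathbf 1/\sqrt J$. The result is $[b_n+\xi,\ Z]$, where $\xi\in\mathbb R^N$ and $Z$ are independent and standard Gaussian under $\Pi$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$, and define
$$
f_n(\Theta)=\operatorname{clip}\bigl(u(Z)^T\xi\bigr).
$$
This observable has mean zero. Its variance is at least a universal constant, since $\|u(Z)\|\ge1$.

In the reference experiment,
$$
H_n^{1/2}\mathcal V=\operatorname{Range}[y,\Xi_n],\qquad y=b_n+\xi,\qquad\Xi_n=[Z,H_n^{1/2}\Omega].
$$
Let $\mathcal V_0$ be the intersection of this space with $e_N^\perp$, and let $v$ be any point of the space with $v_N=n$. Since $u(\mathcal V_0)\perp\mathcal V_0$, the quantity
$$
g_n(\mathcal V)=\operatorname{clip}\bigl(u(\mathcal V_0)^Tv\bigr)
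$$
does not depend on the choice of $v$. We set it to zero where it is undefined.

Use the same $(\xi,Z,\Omega)$ for all $n$. The space $\mathcal V_0$ is the range of $\Xi_n-(y/y_N)e_N^T\Xi_n$, and $y/y_N\to e_N$. Since $u$ ignores the last row and the scaling of columns, $u(\mathcal V_0)\to u([Z,\omega])$ almost surely. For $v=ny/y_N$, the first $N-1$ coordinates converge to those of $\xi$. Therefore
$$
g_n(\mathcal V)\to\operatorname{clip}\bigl(u([Z,\omega])^T\xi\bigr)\quad\text{almost surely}.
$$
Conditional expectation minimizes mean-square error, and $\xi$ is independent of $(Z,\Omega)$. Bounded convergence and (15) give
$$
\limsup_{n\to\infty}\,\langle f_n,(I-\mathsf G)f_n\rangle\le\lim_{n\to\infty}\mathbb E|f_n(\Theta)-g_n(\mathcal V)|^2\le C/\tau_k .
$$
Fix a large $n$ and normalize $f_n$. We obtain an observable $f$ with mean zero, variance one and $\langle f,(I-\mathsf G)f\rangle\le C/\tau_k$.

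*Step 3: transfer to the sampler.* Since $\mathsf G$ is reversible, $T(\mathsf G)\ge c\tau_k$. For an isotropic sampler, Theorem 2(iii) now proves (i) on $(F_n,x_n)$, and (ii) follows.

For any sampler, Theorem 2(ii) bounds an average over rotations. Hence there is an orthogonal $O$ such that, on the problem $(F_nO,x_n)$, the observable $f^O(\Theta)=f(O\Theta)$ satisfies
$$
\langle f^O,(I-\mathsf P)f^O\rangle\le\zeta:=C/\tau_k .
$$
The rotation does not change the spectrum. For a reversible sampler this bounds the gap by $\zeta$ and proves (i).

In general, the triangle inequality along a stationary trajectory gives $\langle f^O,\mathsf P^tf^O\rangle\ge1-t^2\zeta$. Thus
$$
T_z(f^O;\mathsf P)\ge\frac1{1-z}-\frac{2\zeta}{(1-z)^3}.
$$
If $\zeta\le1/4$, taking $1-z=2\sqrt\zeta$ gives $T(\mathsf P)\ge1/(4\sqrt\zeta)$. Otherwise the same bound follows from $T(\mathsf P)\ge1$. This proves (ii). ∎

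**Remark 2 (The role of the data).** The hard data place the posterior mean far from the origin. If the posterior is instead close to a known Gaussian reference measure, proposals that preserve that measure [25] can be faster. Theorem 3 does not exclude this.

## 5 Examples

By Theorems 1 and 3, Algorithm 1 with $48(J+Q)+480$ particles matches the worst-case rate of every reversible or isotropic exact $(J,Q)$-sampler near every spectrum, up to a universal factor.

In the examples below, the bounds match at the same ensemble size. Take even $J$ with $16\le J\le N/32$, and let $Q=J/2$. Both theorems then use a value $k\asymp J$ with $k\le N/4$, and (2) gives the following rates.

| Hessian spectrum | Optimal relaxation time |
|---|---|
| Half the eigenvalues equal $1$, half equal $\kappa\ge1$ | $\kappa N/J$ |
| $\lambda_1\le1$, all other eigenvalues equal $1$ | $(N/J)\min\{\lambda_1^{-1},\,N/J\}$ |
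| $\lambda_i=i^a$ with $a>1$ | $(N/J)^{a+1}$, with constants depending on $a$ |

In the first example, ill-conditioning is spread over many directions, and the full factor $\kappa$ remains.

In the second, the ensemble adapts to the poorly constrained direction, and the rate stays bounded as $\lambda_1\to0$. This costs a second factor $N/J$, which no sampler in the class avoids.

In the third, the posterior variances decay like $i^{-a}$. The number of forward evaluations per relaxation time is of order $N(N/J)^a$. A larger ensemble therefore reduces the total work as well as the number of parallel steps.

## 6 Conclusion

For linear inverse problems, formula (2) gives the optimal relaxation time of exact reversible derivative-free ensemble samplers with $O(J)$ evaluations per step, up to constant factors in the rate and the ensemble size. A Kalman update on the anomalies and on Gaussian random directions attains it. Within this class, neither adaptive evaluation points nor any design of dropout masks improves the worst-case order.

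It remains open to determine the optimal rate for samplers with momentum and to extend the upper bound to nonlinear forward maps.
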